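\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand\R{\mathbb R}
\newcommand\cB{\mathcal B}
\newcommand\cS{\mathcal S}
\newcommand\cQ{\mathcal Q}
\newcommand\cX{\mathcal X}
\newcommand\cP{\mathcal P}
\newcommand\lin[1]{\langle #1\rangle}

\title{\bf No separating oracle makes inner or outer approximation polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benson-type algorithms for linear multiobjective optimization reach their
target polytope by adding one point, or one halfspace, at a time. In
Csirmaz's skeletal form the next point is supplied by a separating oracle.
We ask what the best conceivable oracle can achieve when it may return any
point of the target, and not only a vertex. It turns out that such an oracle
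can remove the blow-up of the intermediate polytopes, but not the exponential
running time. We give an explicit polytope of dimension $3n-2$, with $4n$
facets and fewer than $3n^2$ vertices, on which the inner algorithm makes at
least $2^{n-1}$ ridge tests and creates exponentially many facets. This holds
for every oracle and every initial simplex, even when points can be discarded
for free. If the oracle returns vertices only, some approximation has
exponential size. A suitable oracle, however, keeps all approximations within
$6n$ facets and meets the lower bound on the tests up to a factor $O(n)$. In
fixed dimension $p$ the lower bound is $m^{\Omega(p)}$, where $m$ is the
number of vertices and facets; Bremner's bound is $m^{\Omega(\sqrt p)}$ and
covers only the insertion of vertices. Finally we construct multiobjective
problems which are hard for the inner and the outer algorithm at the same
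time, whatever oracles they use.
\end{abstract}

\section{Introduction}\label{sec:intro}

The set of non-negative reals is $\R_\ge$, the linear span of a set $X$ is
$\lin X$, and $[k]=\{1,\dots,k\}$. The {\em size} of a polytope is the number
of its vertices plus the number of its facets. Background on polytopes can be
found in \cite{ziegler}, and on the double description method in
\cite{fukuda-prodon}.

\subsection{The MOLP problem}

A linear multiobjective (MOLP) problem with $p$ objectives asks for the
coordinate-wise minimal points of $\cQ=P\mathcal A\subset\R^p$, a linear image
of a polyhedron $\mathcal A$. When the objectives are bounded from below,
this amounts to listing the vertices and facets of $\cQ^+=\cQ+\R^p_\ge$.

Csirmaz \cite{csirmaz} showed that Benson's algorithm \cite{benson}, its dual
variant \cite{els}, and incremental convex hull computation are instances of
two skeletal algorithms. The {\em inner} one maintains the vertices and facets
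of an approximation $\cS$ lying inside the target polytope $\cB$; in all these
instances the first approximation is a simplex. It passes a facet of $\cS$ to
an oracle, which either confirms that the facet is valid for $\cB$, or returns
a point $x\in\cB$ violating it. In the second case $\cS$ is replaced by the
convex hull of $\cS$ and $x$. The new facets are found by a {\em ridge test}
on every pair of old facets such that $x$ is on the positive side of one and
on the negative side of the other. These tests dominate the running time when
there are many objectives. The {\em outer} algorithm is the polar procedure:
it cuts an approximation containing $\cB$ by halfspaces, and tests pairs of
vertices.

\subsection{Polytopes as cones}\label{subsec:cones}

We use homogeneous coordinates. A $p$-dimensional polytope is identified with
a pointed polyhedral cone of linear dimension $p+1$. Vertices are extreme
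rays, and the empty polytope is $\{0\}$. In this way $\cQ^+$, together with
its ideal points, is a polytope as well. A facet of $\cS$ is identified with
the corresponding halfspace of $\lin\cS$, and also with a linear functional
defining that halfspace. We write $\cS\vee x=\cS+\R_\ge x$ for the convex hull
of $\cS$ and $x$. The {\em join} of two polytopes is the direct sum $\oplus$
of their cones, and the {\em polar} $\cB^*$ is the dual cone.

A functional {\em exposes} the face $G$ of $\cB$ if it is zero on $G$ and
positive on the rest of $\cB$. The face $G'$ {\em covers} $G$ if $G$ is a
facet of $G'$. Three standard facts about a face $G\neq\cB$ will be used.
\begin{itemize}
\item[(F1)] $\cB\cap\lin G=G$. For $\cS\subseteq\cB$ and $x\in\cB$, the set
$(\cS\vee x)\cap G$ equals $(\cS\cap G)\vee x$ if $x\in G$, and equals
$\cS\cap G$ otherwise.
\item[(F2)] The image of $\cB$ in $\lin\cB/\lin G$ is a pointed cone whose
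extreme rays are the images of the faces covering $G$.
\item[(F3)] The common kernel of the facets containing $G$ is $\lin G$. Every
functional exposing $G$ is a combination of all these facets with strictly
positive coefficients.
\end{itemize}

\subsection{The role of the oracle}\label{subsec:role}

Oracles are compared in \cite{csirmaz} by the number of calls they need. The
best in this respect are the {\em strong} oracles, which return vertices of
$\cB$, or facets in the outer case. Oracles of this kind also underlie the
analyses in \cite{bokler-mutzel,bpst} for a fixed number of objectives, while
weaker ones are used for approximation in \cite{nemesch}.

Few calls do not imply little work, as the approximations can be much larger
than the target. Avis, Bremner and Seidel \cite{abs} showed this for the
common insertion rules. Bremner \cite{bremner} found $p$-dimensional polytopes
of size $m$ where deleting any one vertex leaves a polytope with
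$m^{\Omega(\sqrt p)}$ facets, so that every order of the vertices is bad; see
also \cite{joswig}. This is the strongest published bound of its kind that we
know of.

The argument depends on the oracle being strong. If other points are allowed,
then the approximation preceding $\cB$ can be $\cB$ with one vertex truncated,
and this has a single extra facet. In the outer algorithm, likewise, an
inequality which is redundant at the end may keep the approximations small on
the way. The skeletal algorithms accept such answers without any change, which
raises a question we have not found in the literature. {\em Does every
polytope have some oracle, however hard to realize, with which the work of the
algorithm is polynomial in the size of the polytope?}

\subsection{Our contribution}

The answer is no. Section \ref{sec:runs} defines a model in which the oracle
may return arbitrary points of the target, and any part of the approximation
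may be thrown away at any time. Section \ref{sec:lower} proves an
unconditional lower bound in this model for a hyperplane section of a join of
polygons (Theorem \ref{thm:lower}). For $p=3n-2$ it gives $2^{(p-1)/3}$ tests
on a polytope of size $O(p^2)$, and, with $p$ fixed, $\Omega(m^{(p-1)/3})$
tests on polytopes of size $m$. The number of different facets created is at
least the square root of these bounds, so a faster method for finding ridges
does not help.

Joins of polygons are a known source of polytopes of small size with many
faces, and polytopes with many faces were used in \cite{abs} against
algorithms which build the face lattice. The skeletal algorithms never look at
faces of middle dimension. The new point is that certain faces still have to
be paid for, each by a test of its own (Proposition \ref{prop:late}).

Section \ref{sec:upper} shows that general oracles do have more power. On the
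polytope of size $O(p^2)$ every strong oracle produces an approximation of
exponential size, while another oracle keeps all approximations within $O(p)$
facets and $O(p^2)$ vertices (Theorem \ref{thm:upper}). Thus the lower bound
cannot be proved by exhibiting a large approximation. The same construction
shows that the bound on the tests is sharp for this polytope up to a factor
$O(p)$.

Section \ref{sec:molp} transfers the lower bound to MOLP problems with the
usual ordering cone, for both skeletal algorithms at once. Section
\ref{sec:remarks} treats products of polytopes, limitations and open problems.

\section{Free oracles and runs}\label{sec:runs}

\begin{definition}\label{def:free}\rm
On input a halfspace $H$, a {\em free oracle} for $\cB$ answers ``inside'' if
$\cB\subseteq H$, and otherwise returns an arbitrary point of $\cB$ not in
$H$. The choice may depend on all earlier calls.
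\qed
\end{definition}

Only the calls which return a point change the approximation, and the next
definition records just these.

\begin{definition}\label{def:run}\rm
An {\em inner run} for $\cB$ consists of polytopes $\cS_0,\dots,\cS_N=\cB$ and
points $x_0,\dots,x_{N-1}\in\cB$ such that $\cS_0\subseteq\cB$ is a simplex of
any dimension, and
$$
   \cS_{i+1}\subseteq\cS_i\vee x_i \qquad (0\le i<N).
$$
The run is {\em monotone} if equality holds throughout. When
$x_i\in\lin{\cS_i}$, a {\em test} of iteration $i$ is a pair
$(\lambda^+,\lambda^-)$ of facets of $\cS_i$ with
$\lambda^+(x_i)>0>\lambda^-(x_i)$. Other iterations have no tests.
\qed
\end{definition}

Besides the number $N$ of iterations, we measure a run by
\begin{itemize}
\item $T$, the total number of tests;
\item $F$, the number of different halfspaces which occur as a facet of some
$\cS_i$;
\item $M$, the largest number of facets of a single $\cS_i$.
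\end{itemize}
An iteration has at most $M^2/4$ tests, hence $NM^2\ge 4T$.

Every terminating execution of the inner algorithm, started from a simplex in
$\cB$ and using a free oracle, is a monotone run. Conversely, take a monotone
run with full-dimensional $\cS_0$ and with $x_i\notin\cS_i$ for all $i$. Then
$x_i$ is a legal answer to some facet of $\cS_i$, so the run is such an
execution. Non-monotone runs also cover algorithms which drop points, or
restart and recompute the hull incrementally.

An {\em outer run} for $\cB$ is the sequence of dual cones of an inner run for
$\cB^*$. Every terminating execution of the outer algorithm which starts from
a simplex containing $\cB$, and cuts by arbitrary halfspaces containing $\cB$,
is an outer run. Here $T$ counts edge tests, while $F$ and $M$ count vertices.

\section{A lower bound for all runs}\label{sec:lower}

\subsection{Late faces}

We say that $\cS\subseteq\cB$ {\em spans} the face $G$ of $\cB$ if
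$\lin{\cS\cap G}=\lin G$. At the end of a run all faces are spanned. We follow
the order in which this happens.

\begin{definition}\label{def:late}\rm
A face $G\ne\cB$ is {\em late} in iteration $i$ if $\cS_i$ spans every face
covering $G$ but does not span $G$, while $\cS_i\vee x_i$ spans $G$.
\qed
\end{definition}

\begin{proposition}\label{prop:late}
Suppose $G$ is late in iteration $i$. Then $\lin{\cS_i}=\lin\cB$, and the
iteration has a test $(\lambda^+,\lambda^-)$ such that, after scaling to
$\lambda^\pm(x_i)=\pm1$, the functional $\lambda^++\lambda^-$ exposes $G$ in
$\cB$. Consequently $T$ is at least the number of faces which are late in some
iteration.
\end{proposition}

\begin{proof}
Write $\cS=\cS_i$ and $x=x_i$. By (F2) the faces covering $G$ together
generate the space $\lin\cB$. As $\cS$ spans each of them, $\lin\cS=\lin\cB$.
Let $L=\lin{\cS\cap G}$. By (F1) we have $x\in G$, $x\notin L$, and
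$\lin G=L+\R x$.

Let $\nu$ expose $G$ in $\cB$. Then $\nu$ exposes $\cS\cap G$ in $\cS$. By
(F3) it is a strictly positive combination of the facets of $\cS$ containing
$\cS\cap G$, and not all of these vanish at $x$. Since $\nu(x)=0$, one of
them, $\lambda^+$, is positive at $x$, and another one, $\lambda^-$, is
negative at $x$. Scale them as stated and put $\mu=\lambda^++\lambda^-$. Then
$\mu$ vanishes on $L$ and at $x$, hence on $G$.

Let $G'$ cover $G$. As $\cS$ spans $G'$ and $x\in G'$, the functional
$\lambda^+$ is not identically zero on $\cS\cap G'$. Pick $y\in\cS\cap G'$
with $\lambda^+(y)>0$. We have $\lambda^-(y)\ge0$, so $\mu(y)>0$. Thus $\mu$
is positive on every extreme ray of the cone in (F2), which means that $\mu$
exposes $G$.

An iteration and one of its tests determine $\mu$, and so they determine $G$.
This proves the last claim.
\end{proof}

\subsection{Sections of joins}

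We need a polytope where many faces are late in every run. Fix $n,k\ge2$. Let
$C\subset\R^3$ be the $(k+2)$-gon with vertices
$$
   r_j=(1,j,j^2), \qquad 0\le j\le k+1,
$$
and let $h(y)=2y_2-y_1$. As $h(r_j)=2j-1$, the vertex $r_0$ is {\em negative}
and the others are {\em positive}. For $j\in[k]$ let $E_j$ be the edge with
endpoints $r_j$ and $r_{j+1}$; both endpoints are positive.

Let $C^n=C\oplus\dots\oplus C$ be the join of $n$ copies of $C$, called {\em
blocks}. Extend $h$ to $\R^{3n}$ as the sum over the blocks, and define
$$
   \cB_{n,k}=C^n\cap\ker h .
$$
The faces of $C^n$ are the joins of faces of the blocks. No vertex of $C^n$
lies on $\ker h$. Therefore $W\mapsto W\cap\ker h$ is an order isomorphism
from the faces of $C^n$ having vertices of both signs onto the non-empty faces
of $\cB_{n,k}$, and it lowers the dimension by one. In particular $\cB_{n,k}$
has dimension $3n-2$, it has $n(k+2)$ facets and $n(n-1)(k+1)+2n$ vertices,
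and its size is
\begin{equation}\label{eq:size}
   m=n^2(k+1)+3n .
\end{equation}

\begin{theorem}\label{thm:lower}
Every inner run for $\cB_{n,k}$ satisfies
\begin{equation}\label{eq:bounds}
   T\ge k^{n-1} \quad\mbox{and}\quad F> k^{(n-1)/2}.
\end{equation}
\end{theorem}

\begin{proof}
Extend the run backward by starting from the empty polytope and adding the
vertices of $\cS_0$ one by one. The new iterations have no tests, so all tests
found below belong to the original run.

Fix $\phi\in[k]^n$ and let $W=E_{\phi_1}\oplus\dots\oplus E_{\phi_n}$. All
vertices of $W$ are positive, thus $W\cap\ker h=\{0\}$. Replace the $j$-th
summand of $W$ by $C$ and intersect with $\ker h$; call the resulting face
$G_j$. For $l\ne j$ define $G_{jl}$ in the same way by replacing both the
$j$-th and the $l$-th summand. Then
\begin{itemize}
\item $\lin{G_j}$ has dimension $2n$;
\item $G_j\cap G_l=W\cap\ker h=\{0\}$ for $l\ne j$;
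\item the faces covering $G_j$ are exactly the faces $G_{jl}=G_{lj}$.
\end{itemize}

Let $\cS_{i+1}$ be the first approximation which spans all of
$G_1,\dots,G_n$. Some $G_j$ is not spanned by $\cS_i$. We claim that $G_j$ is
late in iteration $i$.

By (F1), $x_i$ is a non-zero point of $G_j$. So for $l\neq j$ we have
$x_i\notin G_l$, and by (F1) again $G_l$ is already spanned by $\cS_i$. The
space $\lin{\cS_i\cap G_j}$ has dimension $2n-1$, hence $\cS_i\cap G_j$
contains a point $y\ne0$. This point is not in $G_l$, and then not in
$\lin{G_l}$. As $\lin{G_l}$ is a hyperplane in $\lin{G_{jl}}$ and
$y\in G_{jl}$, it follows that $\cS_i$ spans $G_{jl}$. This holds for every
$l\ne j$, proving the claim.

The face $G_j$ determines $j$ and all entries of $\phi$ except $\phi_j$. Thus
it arises from at most $k$ of the $k^n$ vectors $\phi$. We have found at least
$k^{n-1}$ different late faces, and Proposition \ref{prop:late} gives the
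bound on $T$.

These faces have the same dimension, and each is exposed by a positive
combination of two facets of a full-dimensional approximation. Fix two
halfspaces of $\lin{\cB_{n,k}}$, and suppose that their positive combinations
expose three of our faces. One of the three functionals is a positive
combination of the other two, so its face is the intersection of the other two
faces. This is impossible for different faces of equal dimension. Hence
$2\binom F2\ge k^{n-1}$, which gives the bound on $F$.
\end{proof}

For fixed $p=3n-2$ the size (\ref{eq:size}) is linear in $k$, so
$T=\Omega(m^{(p-1)/3})$ and $F=\Omega(m^{(p-1)/6})$. The exponents are optimal
up to a constant factor. Indeed, on any $p$-dimensional polytope of size $m$ a
strong oracle gives $N\le m$, and then $M=O(m^{\lfloor p/2\rfloor})$ by the
Upper Bound Theorem \cite{ziegler}.

\begin{proposition}\label{prop:face}
If $\cB_{n,k}$ is a face of $\cX$, then (\ref{eq:bounds}) holds for every
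inner run for $\cX$.
\end{proposition}

\begin{proof}
Let $\cB=\cB_{n,k}$. Replace $\cS_i$ by its face $\cS_i\cap\cB$, and replace
$x_i$ by $0$ whenever $x_i\notin\cB$. By (F1) this is an inner run for $\cB$.
Each facet of $\cS_i\cap\cB$ is the restriction of a facet of $\cS_i$, so
different tests of the new run lift to different tests of the old one. The
halfspaces counted in the proof of Theorem \ref{thm:lower} are halfspaces of
the single space $\lin\cB$, so they lift to different halfspaces as well.
\end{proof}

\section{Avoiding the blow-up}\label{sec:upper}

In this section $k=2$, and the target $\cB_{n,2}$ has $4n$ facets and $3n^2-n$
vertices. With a strong oracle the inner algorithm has $N<3n^2$. Since
$NM^2\ge4T\ge2^{n+1}$, some approximation has more than $2^{n/2}/(2n)$ facets.
We construct a run in which all approximations are small. The plan is to build
the join $C^n$ in such a way that its section by $\ker h$ gains at most one
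point at a time.

\subsection{Level and hidden steps}

Put $u=r_0$, $a=3r_1$, $c=3r_2$ and $b=r_3$. These are the vertices of $C$ in
cyclic order. We have $u+c=a+b$ and $h(u)=-1$. Define three functionals by
their values:
$$
\begin{array}{c|cccc}
 & u & a & b & c\\ \hline
\alpha & 1&0&1&0\\
\beta  & 1&1&0&0\\
\delta & 1&0&0&-1
\end{array}
$$
Here $\alpha$ and $\beta$ are facets of $C$, and the other two facets vanish
at $u$. Let $D=C\cap\{\delta\ge0\}$, the triangle with vertices $u,a,b$.

\begin{definition}\label{def:step}\rm
Let $V$ be the direct sum of the spaces of some blocks. A {\em step} is a pair
$R\subset R'$ of full-dimensional polytopes in $V$ such that
$$
   R'=R\vee x, \quad R=R'\cap\{\mu\ge0\}, \quad \mu(x)=-1
$$
for a point $x$ and a functional $\mu$. Its {\em base} is $R'\cap\ker\mu$. The
step is {\em level} if $h(x)=0$. It is {\em hidden} if $h(x)>0$ and $h\ge0$ on
the base.
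\qed
\end{definition}

Every $r\in R'$ can be written as
\begin{equation}\label{eq:base}
   r=\bar r-\mu(r)\,x \quad\mbox{with $\bar r$ in the base.}
\end{equation}
To see this, let $r=w+\theta x$ with $w\in R$ and $\theta\ge0$. Then
$\bar r=r+\mu(r)x=w+\mu(w)x$ lies in $R'$, and $\mu(\bar r)=0$.

\begin{proposition}\label{prop:section}
In a level step $R'\cap\ker h=(R\cap\ker h)\vee x$. In a hidden step
$R'\cap\ker h=R\cap\ker h$.
\end{proposition}

\begin{proof}
In the first case $h(w+\theta x)=h(w)$. In the second case (\ref{eq:base})
shows that $h>0$ on $R'\setminus R$.
\end{proof}

When a new block is joined to both $R$ and $R'$, a level step remains a level
step. A hidden step does not remain hidden, as its base acquires the negative
vertex of the new block. It can, however, be subdivided.

\begin{proposition}\label{prop:refine}
Let $R\subset R'$ be a hidden step.

{\rm a)} One can get from $R\oplus C$ to $R'\oplus C$ by a level step followed
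by two hidden steps.

{\rm b)} One can get from $R\oplus D$ to $R'\oplus D$ by a level step followed
by one hidden step.

If both $R$ and $R'$ have at most $s$ vertices and at most $s$ facets, then
every polytope in these steps has at most $s+6$ vertices and at most $s+6$
facets.
\end{proposition}

\begin{proof}
Rescale $x$ and $\mu$ so that $h(x)=1$ and $\mu(x)=-1$. The symbols $u,a,b,c$
and $\alpha,\beta,\delta$ refer to the new block. Functionals are extended by
zero to the other summand.

a) Let $K_3=R'\oplus C$, and
\begin{align*}
  K_2&=K_3\cap\{\mu+\alpha\ge0\},\\
  K_1&=K_2\cap\{\mu+\beta\ge0\},\\
  K_0&=K_1\cap\{\mu\ge0\}.
\end{align*}
As $\alpha,\beta\ge0$ on $K_3$, we have $K_0=R\oplus C$. The points $x+u$,
$x+b$ and $x$ lie in $K_1$, $K_2$ and $K_3$, respectively, and the functionals
$\mu$, $\mu+\beta$ and $\mu+\alpha$, in this order, take the value $-1$ at
them. Also, $h(x+u)=0$, while $h(x+b)$ and $h(x)$ are positive. It remains to
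check that adding each point to the preceding polytope gives the next one, and
that $h\ge0$ on the last two bases.

Take $z\in K_3$ with $t=-\mu(z)\ge0$. By (\ref{eq:base}),
$$
   z=\bar r+tx+y,
$$
where $y\in C$, $\bar r\in R$ and $h(\bar r)\ge0$.

First let $z\in K_1$. Then $t\le\alpha(y)$ and $t\le\beta(y)$, so $y-tu\in C$.
Thus $z=\bar r+(y-tu)+t(x+u)$ lies in $K_0\vee(x+u)$, and $K_0\subset K_1$ is
a level step.

Next let $z\in K_2$ with $(\mu+\beta)(z)\le0$, that is,
$\beta(y)\le t\le\alpha(y)$. In the basis $u,b,c$ we have
$y=\beta(y)u+(\alpha(y)-\beta(y))b+\gamma c$. Here $\gamma\ge0$, since $ub$ is
an edge of $C$. Therefore
\begin{multline*}
  z=\bar r+\beta(y)(x+u)+(\alpha(y)-t)b+\gamma c\\
    +(t-\beta(y))(x+b).
\end{multline*}
All coefficients are non-negative, all terms but the last are in $K_1$, and
$h\ge0$ on each term. So $K_1\subset K_2$ is a hidden step.

Finally let $(\mu+\alpha)(z)\le0$, that is, $t\ge\alpha(y)$. Write
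$y=\gamma_1u+\gamma_2b+\gamma_3a+\gamma_4c$ with non-negative coefficients.
Then $\alpha(y)=\gamma_1+\gamma_2$, and
\begin{multline*}
  z=\bar r+\gamma_1(x+u)+\gamma_2(x+b)+\gamma_3a+\gamma_4c\\
    +(t-\alpha(y))x .
\end{multline*}
In the same way this shows that $K_2\subset K_3$ is a hidden step.

b) Let $K=(R'\oplus D)\cap\{\mu+\delta\ge0\}$, and use the points $x+u$ and
$x$. Write $z$ as above, now with $y=\delta(y)u+y'$, where $y'$ is on the edge
$ab$. If $t\le\delta(y)$, then $y-tu\in D$. As before, this shows that
$R\oplus D\subset K$ is a level step. If $t\ge\delta(y)$, then
$$
   z=\bar r+\delta(y)(x+u)+y'+(t-\delta(y))x,
$$
so $K\subset R'\oplus D$ is a hidden step.

In both cases the first and the last polytope have at most $s+4$ vertices and
at most $s+4$ facets. Each of the others arises from the first by adding at
most two points, and from the last by at most two cuts.
\end{proof}

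\subsection{A run with small approximations}

\begin{theorem}\label{thm:upper}
There is an execution of the inner algorithm with a free oracle for
$\cB_{n,2}$ which starts from a full-dimensional simplex, and in which every
approximation has at most $6n$ facets and $9n^2$ vertices. It has
$N\le2^n+3n^2$ iterations and $T=O(n2^n)$ tests.
\end{theorem}

\begin{proof}
We first build $D^n\cap\ker h$. The join $D^n$ is a simplex with $n$ negative
vertices $e_i$ and $2n$ positive vertices $f_j$, scaled so that $h(e_i)=-1$
and $h(f_j)=1$. Let $\xi_i$, $\eta_j$ be the coordinates in this basis. The
section is given by $\xi,\eta\ge0$ and $\sum\xi_i=\sum\eta_j$, and its
vertices are the points $e_i+f_j$. Those with $i=1$ or $j=1$ form a
full-dimensional simplex $\cS_0$. Add the other $(n-1)(2n-1)$ vertices in
lexicographic order of $(i,j)$.

By the supply--demand theorem \cite{gale}, a point $(\xi,\eta)$ of the section
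is generated by a given set of these vertices if and only if, for every set
$I\subseteq[n]$, the sum of $\xi_i$ over $I$ is at most the sum of $\eta_j$
over the indices $j$ paired with an element of $I$. Hence after adding
$e_i+f_j$ the approximation is cut out of the section by
\begin{align*}
  \xi_{i+1}+\dots+\xi_n&\le\eta_1,\\
  \xi_i+\dots+\xi_n&\le\eta_1+\dots+\eta_j ,
\end{align*}
and $\cS_0$ is the case $(i,j)=(2,1)$. These approximations have at most
$2n^2$ vertices and $3n+2$ facets, and the next point violates at most two
facets.

Next, for $l=1,\dots,n$, we pass from $C^{l-1}\oplus D^{n-l+1}$ to
$C^l\oplus D^{n-l}$. Start with $D\subset C$ in block $l$. This is a hidden
step with point $c$, functional $\delta$ and base $ab$. Join the other blocks
one at a time to the whole sequence of steps, each time subdividing the hidden
steps by Proposition \ref{prop:refine}. The $n-l$ copies of $D$ are taken
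first, giving $n-l$ level steps and one hidden step. Each of the $l-1$ copies
of $C$ then adds one level step per hidden step and doubles the number of
hidden steps. The final sequence has $n-l+2^{l-1}-1$ level steps. Its
polytopes have at most $4+6(n-1)<6n$ vertices, and at most as many facets.

Concatenate these $n$ sequences, which lead from $D^n$ to $C^n$, and intersect
all polytopes with $\ker h$. By Proposition \ref{prop:section} the hidden
steps disappear, and each level step becomes an iteration which adds a point
outside the current approximation. This completes a monotone run with
$$
  N=(n-1)(2n-1)+\sum_{l=1}^n\big(n-l+2^{l-1}-1\big),
$$
which is at most $2^n+3n^2$.

Each section has at most $6n$ facets. Each of its vertices comes from a vertex
on $\ker h$ or from two vertices of opposite sign, so there are at most
$(6n)^2/4=9n^2$ of them. In a level step $R\subset R'$ the section of $R$ is
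full-dimensional in $\ker h$, and is described by $\mu$ and the facets of
$R'$. Of these only $\mu$ is negative at $x$. Thus in the whole run no point
violates more than two facets, and $T\le12nN$.
\end{proof}

By Theorems \ref{thm:lower} and \ref{thm:upper}, the least number of tests on
$\cB_{n,2}$ over all oracles lies between $2^{n-1}$ and $O(n2^n)$. The
exponential number of iterations in Theorem \ref{thm:upper} is also necessary,
as $M\le6n$ implies $N\ge2^n/(18n^2)$.

\section{Hard multiobjective problems}\label{sec:molp}

The polytope $\cQ^+$ of a MOLP problem is special in that its ideal facet is a
simplex. Such a facet can be created at a small cost, and one instance can
serve for both skeletal algorithms.

\begin{theorem}\label{thm:molp}
Let $n,k\ge2$, let $p=6n-3$, and let $m$ be as in (\ref{eq:size}). There is a
MOLP problem with rational data, $p$ bounded objectives and at most $m$
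variables, such that $\cQ^+$ has at most $m+p$ vertices and $pm$ facets, and
every inner run and every outer run for $\cQ^+$ satisfies (\ref{eq:bounds}).
\end{theorem}

\begin{proof}
Let $\cB=\cB_{n,k}$. The join $\cX_0=\cB\oplus\cB^*$ has dimension $p$, and it
has $m$ vertices and $m$ facets. Its face $G=\cB\oplus\{0\}$ is a copy of
$\cB$. The facets containing $G$ correspond to the facets of $\cB^*$, so they
generate a face of $\cX_0^*$ which is a copy of $\cB$, too.

To {\em stack} on a facet is to add a rational point on its negative side and
on the positive side of all other facets. That facet is replaced by the
pyramids over its own facets, and the other facets do not change. Choose a
facet $A_0$ of $\cX_0$ missing some vertex of $G$. Suppose $A_j$ is a facet of
the current polytope and is a $j$-fold pyramid over a $(p-1-j)$-dimensional
face of $A_0$. Stack on $A_j$, and let $A_{j+1}$ be a new facet containing the
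$j$ earlier apices. It has the same form with $j+1$ in place of $j$. After
$p-2$ stackings we get a polytope $\cX$ whose facet $A_{p-2}$ is an iterated
pyramid over an edge, that is, a simplex.

A facet of a polytope has fewer facets than the polytope itself. Hence the
base of $A_j$ has at most $m-1-j$ facets, and $A_j$ has at most $m-1$. It
follows that $\cX$ has $m+p-2$ vertices and at most $pm$ facets. No facet
created or destroyed contains the chosen vertex of $G$, so the facets
containing $G$ have not changed. Therefore both $\cX$ and $\cX^*$ have a copy
of $\cB$ as a face. By Proposition \ref{prop:face}, (\ref{eq:bounds}) holds
for all inner and outer runs for $\cX$.

Choose coordinates $y_0,\dots,y_p$ in which the simplex facet is the halfspace
$y_0\ge0$ and its $p$ vertices are the last $p$ unit vectors. Scale the other
$m-2$ vertices to the form $(1,q)$. Let $P$ be the matrix whose columns are
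these vectors $q$, and let $\mathcal A=\{x\ge0:\sum x_i=1\}$. Then $\cX$ is
$P\mathcal A+\R^p_\ge$ in homogeneous coordinates.
\end{proof}

For $k=2$ the solution of this problem has $O(p^2)$ vertices and $O(p^3)$
facets, yet both skeletal algorithms make at least $2^{(p-3)/6}$ tests with
any oracle. This includes the instances considered in \cite{csirmaz}: Benson's
algorithm, the dual algorithm of \cite{els}, and the inner algorithm, with any
rule for choosing the next query.

\section{Remarks}\label{sec:remarks}

\subsection{Products of polytopes}

The examples in \cite{bremner} are products of simplicial polytopes. Late
faces show that such products also remain hard with free oracles.

\begin{proposition}\label{prop:product}
Suppose $\cP$ has $f$ facets, and each vertex is on at most $g$ of them. Every
monotone inner run for the Cartesian product of $d$ copies of $\cP$ has
$T\ge f^d-d(g+1)f^{d-1}$.
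\end{proposition}

\begin{proof}
As before, start the run from the empty polytope. Consider the $f^d$ faces
which are products of $d$ facets of $\cP$. A face $G'$ covering one of them is
obtained by replacing one factor by $\cP$, so there are $df^{d-1}$ such faces
$G'$. Before $G'$ is spanned, at most one of its facets is spanned. In the
iteration where $G'$ becomes spanned, at most $g$ more of the considered faces
in $G'$ become spanned, as they must contain the new point. Thus all but
$d(g+1)f^{d-1}$ of the considered faces are spanned strictly after all faces
covering them. These are late, and Proposition \ref{prop:late} applies.
\end{proof}

For the free sum of $d$ polygons with $k$ sides each we have $f=k^d$ and
$g=2k^{d-1}$. With $d$ fixed the product has size $O(k^d)$, and it needs
$\Omega(k^{d^2})$ tests.

\subsection{Scope of the bounds}

The proof of Theorem \ref{thm:lower} uses only the face lattice, so it applies
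to every realization of $\cB_{n,k}$. It concerns exact computation by
approximations which stay on one side of the target. It does not apply to a
procedure which first builds $C^n$ and then cuts it by $\ker h$, and it says
nothing about the complexity of vertex enumeration in general.

The oracle of Theorem \ref{thm:upper} is tailored to its target. We do not
claim that it returns a farthest point, as the weak oracle of \cite{csirmaz}
does. To turn small approximations into small memory, points which have ceased
to be vertices must be removed from the vertex list.

\subsection{Open problems}

We do not know whether every polytope has a run, of any length, in which all
approximations have polynomial size. Nor do we know whether a free oracle can
reduce the total number of tests superpolynomially compared to the best strong
oracle. For $\cB_{n,2}$ the least value of $F$ lies between $2^{(n-1)/2}$ and
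$O(n2^n)$, and its exact growth rate is open.

\end{document}
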